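# ON THE BEST POSSIBLE RATE OF CONVERGENCE OF SEQUENTIAL UNCONSTRAINED MINIMIZATION TECHNIQUES

Claude

*Autonomous unpublished manuscript*

*Summary.* — We ask how fast a deterministic sequential unconstrained minimization technique can converge on convex programs when its generating functions and updating rule are free and the basic set is accessible only through the auxiliary problems. The functions need not be convex, separable or smooth. Only their curvature at the computed minimizers is restricted. Suppose that a Lagrange multiplier lies in a given ball contained in the nonnegative orthant. For nondecreasing curvature bounds and more constraints than steps, we determine the least worst-case error exactly. It is attained by a known accelerated method of multipliers. If only the sum of the square roots of the curvatures is bounded, then, as the ratio of constraints to steps tends to infinity, no technique improves on one quadratic penalty step by more than 7.2 per cent. With at least two constraints, no technique obeying a fixed curvature bound converges superlinearly on all problems. For a ball with any nonnegative center, the lower bounds hold with a factor 1/2 and twice as many constraints.

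## 1. INTRODUCTION

Penalty methods, barrier methods, methods of centers and methods of multipliers all replace a problem

$$f_0(x)\to\min!\quad\text{s.t.}\quad x\in X,\quad f_i(x)\le 0,\quad i=1,\dots,m \tag{1}$$

by auxiliary problems

$$F_k(f(x))\to\min!\quad\text{s.t.}\quad x\in X,\qquad k=1,2,\dots, \tag{2}$$

where $f=(f_0,\dots,f_m)^T$. Großmann and Kaplan [4] treat these methods as one scheme with an arbitrary generating function and an arbitrary updating rule. They bound the error for several particular choices by moving (2) into the image space of $f$. Their scheme suggests the converse question: *how small can the error be made by the best choice of generating functions and updating rule?*

Some restriction is needed, since a nonsmooth exact penalty function solves (1) in one step (see Bertsekas [2]). Smooth functions pay for accuracy with curvature, which makes (2) ill-conditioned. Lootsma [7] and Murray [9] analysed this effect for the classical penalties and barriers. We therefore take into account both the number of steps and the curvature.

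The quadratic case is well understood. Rockafellar [12] identified the method of multipliers with the dual proximal point method. Güler [5] accelerated the latter, and further versions and sharp estimates are due to Monteiro/Svaiter [8] and Barré/Taylor/Bach [1]. Jang/Das Gupta/Ryu [6], building on Drori/Taylor [3], proved that the accelerated method is exactly optimal among methods calling the Euclidean proximal operator with prescribed parameters. This is the closest earlier result. The lower bounds of Woodworth/Srebro [13] and Ouyang/Xu [11] also concern oracles of a fixed form. These results leave open whether another shape of $F_k$ does better. Such a function may be anisotropic or nonconvex, and it may be strongly curved everywhere except where the minimizers fall.

Here we prove lower bounds that cover all these possibilities. We construct the problem while the method is running, using orthogonal directions and nested regions in the manner of Nemirovski/Yudin [10]. The new device is to minimize $F_k$ over the union of all problems still under consideration. This union has a rotational symmetry, which forces curvature at the minimizer whatever the shape of $F_k$. Section 3 gives the exact worst-case error for nondecreasing curvature bounds when $m$ exceeds the number of steps. Section 4 treats a bound on the total curvature, and Section 5 the asymptotic rate for fixed $m\ge2$.

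We write $v=(v_0,\underline v)$ for $v\in\mathbb R^{m+1}$ and put $e=(1,0,\dots,0)$. All norms are Euclidean. The set $X\subset \mathbb R^n$ is nonempty, compact and convex, and the $f_i$ are convex and continuous. Let $\chi$ be the optimal value of (1) and $L(x,u)=f_0(x)+u^T\underline f(x)$. Fix $u^0\in\mathbb R^m_+$ and $R>0$, and put

$$U=\{u\in\mathbb R^m_+ : |u-u^0|\le R\}.$$

Let $\mathcal P$ be the class of problems (1) whose Lagrangian has a saddle point $(x^*,u^*)$ with $u^*\in U$. We measure the error of $x\in X$ by

$$\Delta(x)=\max_{u\in U}L(x,u)-\chi\ \ge 0. \tag{3}$$

For $u^0=0$ this is the usual quantity $f_0(x)-\chi+R\,|\underline f(x)_+|$. In the lower bounds of Sections 2–5 we assume

$$u_i^0\ge R,\qquad i=1,\dots,m, \tag{4}$$

so that $U$ is a full ball. Section 6 treats general $u^0$.

A *generating function* is any lower semicontinuous $F:\mathbb R^{m+1}\to\mathbb R\cup\{+\infty\}$ that is nondecreasing in $v_0$. All the examples in [4] are covered, with $F(v)=\inf\{E(y,w):w\ge v\}$ in the notation used there. A *sequential unconstrained minimization technique* (SUMT) proceeds as follows.

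*step 1:* Choose a generating function $F_1$ and put $k:=1$.

*step 2:* Obtain a solution $x^k$ of (2).

*step 3:* Choose a generating function $F_{k+1}$, increase $k$ by one and return to step 2.

The choices are deterministic. They may depend on $U$, on the whole function $f$ and on all previous points, but information about $X$ comes only from step 2. A *run* is a sequence obtained with some selection of the minimizers in step 2.

If the method stops after $N$ steps, it returns a point $\hat x$ and a number $\beta$ computed from the same information. We require $\hat x\in X$ and $\beta\le\chi$ for every problem in $\mathcal P$ and every run. For instance, $\hat x$ may be $x^N$ or an average of the iterates, and $\beta$ may be the dual value $\tau(y^N)$ of [4].

## 2. CURVATURE AND LOWER ESTIMATES VIA COMPARISON PROBLEMS

Let $F(v)<\infty$. We call $(r,u)\in\mathbb R_+\times\mathbb R^m$ *admissible* for $F$ at $v$ if, for all $w$ in some neighbourhood of $v$,

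$$w_0-v_0+u^T(\underline w-\underline v)+\frac r2|\underline w-\underline v|^2<0\quad\Longrightarrow\quad F(w)<F(v). \tag{5}$$

The *curvature* $\kappa(F,v)$ is the infimum of $r$ over the admissible pairs. It is $+\infty$ if there is no such pair or if $F(v)=+\infty$. Along a run we write

$$\kappa_k=\kappa(F_k,f(x^k)).$$

Suppose $F(v)=v_0+\varphi(\underline v)$ with $\varphi$ twice differentiable at $\underline v$. Taylor's formula gives $\kappa(F,v)\le\|\nabla^2\varphi(\underline v)\|$, and $\nabla^2\varphi$ is the matrix responsible for the ill-conditioning of (2). Likewise, $\kappa\le r$ if $\nabla\varphi$ has Lipschitz constant $r$. The definition involves only a sublevel set of $F$, so it also applies to methods of centers.

Our test problems have the following form. Put

$$\Phi(w)=(w_0-u^{0T}\underline w,\ \underline w),\qquad \ell(w,\omega)=w_0+\omega^T\underline w .$$

For a compact convex set $Z\subset\mathbb R^{m+1}$, let $P(Z)$ be problem (1) with $X=\Phi(Z)$ and $f(x)=x$. It is a linear program if $Z$ is a polytope. With $G_k=F_k\circ\Phi$, the auxiliary problem (2) becomes the comparison problem

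$$G_k(w)\to\min!\quad\text{s.t.}\quad w\in Z .$$

**LEMMA 1:** *Assume (4). If $F$ is a generating function, so is $F\circ\Phi$, and $\kappa(F\circ\Phi,w)=\kappa(F,\Phi(w))$. Furthermore*

$$L(\Phi(w),u^0+\omega)=\ell(w,\omega). \tag{6}$$

*If $(\gamma,0)\in Z$ and $\ell(\cdot,\omega^*)\ge\gamma$ on $Z$ for some $|\omega^*|\le R$, then $P(Z)$ belongs to $\mathcal P$, with optimal value $\gamma$ and multiplier $u^0+\omega^*$.*

*Proof:* The map $\Phi$ is linear and invertible, and $\Phi(e)=e$. A pair $(r,u)$ is admissible for $F$ at $\Phi(w)$ exactly when $(r,u-u^0)$ is admissible for $F\circ\Phi$ at $w$. Identity (6) is immediate. By (4) and (6), the point $x^*=(\gamma,0)$ and the vector $u^0+\omega^*\in U$ form a saddle point. ■

The next lemma is the basis of all our lower bounds. It says that a minimizer of small curvature can be made to involve only the first few vertices of $Z$. Let $M\ge1$ and

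$$c_1<\dots<c_{M+1},\qquad a_1\ge\dots\ge a_M>a_{M+1}=0. \tag{7}$$

For an orthonormal system $z=(z^1,\dots,z^M)$ in $\mathbb R^m$ put

$$p^i=(c_i,\,a_iz^i),\quad i=1,\dots,M,\qquad p^{M+1}=(c_{M+1},0).$$

**LEMMA 2:** *Let $K\subset\mathbb R^{m+1}$ be compact and convex, possibly empty. Let $H\subset\mathbb R^m$ be a subspace with $\dim H\ge M+1$, and let $G$ be a generating function. Then there exist $j\in\{1,\dots,M+1\}$, orthonormal vectors $z^1,\dots,z^{\min(j,M)}\in H$ and a point $w\in\operatorname{conv}(K\cup\{p^1,\dots,p^j\})$ with the following properties.*

*(i) For every completion of these vectors to an orthonormal system $z$ in $H$, the point $w$ minimizes $G$ on $Z(z)=\operatorname{conv}(K\cup\{p^1,\dots,p^{M+1}\})$.*

*(ii) If $j\ge2$, then*

$$\kappa(G,w)>\sum_{i=1}^{j-1}\frac{c_j-c_i}{a_i^2}. \tag{8}$$

*Proof:* Let $\Omega$ be the union of the sets $Z(z)$ over all orthonormal systems in $H$. It consists exactly of the points

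$$\lambda_0q+\Big(\sum_{i=1}^{M+1}\lambda_ic_i,\ s\Big),\qquad s\in H,\quad |s|=\nu(\lambda):=\Big(\sum_{i=1}^{M}\lambda_i^2a_i^2\Big)^{1/2}.$$

Here $q\in K$, the weights $\lambda_i\ge0$ sum to one, and the first term is absent if $K$ is empty. Indeed, any such $s$ equals $\sum\lambda_ia_iz^i$ after a suitable orthogonal transformation of a given system in $H$.

The set $\Omega$ is compact, so $G$ has a minimizer $w$ on it. Fix a representation $(\lambda,q,s)$ of $w$ and a system with $s=\sum\lambda_ia_iz^i$. Let $j$ be the largest index $i\ge1$ with $\lambda_i>0$, or $j=1$ if there is none. Keep only the first $\min(j,M)$ vectors of the system. For every completion we have $w\in Z(z)\subset\Omega$, which proves (i).

For (ii), let $j\ge2$ and $\kappa(G,w)<\infty$, and let $(r,u)$ be admissible at $w$. By (5) and the minimality of $w$, all $w'\in\Omega$ near $w$ satisfy

$$w'_0-w_0+u^T(\underline w'-\underline w)+\frac r2|\underline w'-\underline w|^2\ge0. \tag{9}$$

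In the variations below, $\lambda_0$ and $q$ stay fixed.

First, $s\ne0$. Otherwise $j=M+1$ and $\lambda_1=\dots=\lambda_M=0$. Move a weight $t>0$ from $\lambda_{M+1}$ to $\lambda_1$ and take $s'=ta_1\zeta$, where $\zeta\in H$ is a unit vector with $u^T\zeta\le0$. The left side of (9) is then at most $t(c_1-c_{M+1})+O(t^2)$, which is negative for small $t$.

We may therefore define $\sigma=u^Ts/|s|^2$. Since $\dim H\ge2$, there is $\tilde s\in H$ with $\tilde s\perp s$, $|\tilde s|=|s|$ and $u^T\tilde s\le0$. Replacing $s$ by $s\cos t+\tilde s\sin t$ with small $t>0$, we obtain from (9) that $(1-\cos t)(r-\sigma)|s|^2\ge0$. Hence

$$\sigma\le r. \tag{10}$$

Next let $1\le i<j$. Move a weight $t$ from $\lambda_j$ to $\lambda_i$, call the new weights $\lambda(t)$, and multiply $s$ by

$$\frac{\nu(\lambda(t))}{\nu(\lambda)}=1+t\,\frac{\lambda_ia_i^2-\lambda_ja_j^2}{|s|^2}+O(t^2).$$

The terms of first order in (9) give

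$$\sigma(\lambda_ia_i^2-\lambda_ja_j^2)\ge c_j-c_i>0. \tag{11}$$

In particular $\sigma\neq0$. Suppose $\sigma<0$, and take $i=1$. By (11), the function $\psi(t)=\nu(\lambda(t))^2-\nu(\lambda)^2$ has $\psi(0)=0$ and $\psi'(0)<0$. By (7),

$$\psi(\lambda_j)=(2\lambda_1\lambda_j+\lambda_j^2)a_1^2-\lambda_j^2a_j^2\ge0 .$$

Thus $\psi(t)=0$ for some $t\in(0,\lambda_j]$. With these weights and the original $s$ we get the point $w-t(c_j-c_1)e\in\Omega$. By monotonicity and (5), $G$ is smaller there than at $w$, a contradiction.

So $\sigma>0$, and (10), (11) yield $r\lambda_i\ge(c_j-c_i)/a_i^2$ for $1\le i<j$. Summation gives

$$r(1-\lambda_j)\ge\sum_{i=1}^{j-1}\frac{c_j-c_i}{a_i^2}.$$

Since $\lambda_j>0$ does not depend on $(r,u)$, this proves (8). ■

It remains to estimate the error of a run that never involves the last vertex.

**LEMMA 3:** *Assume (4) and (7) with $c_{M+1}=0$, and let $h>0$ satisfy*

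$$\sum_{i=1}^M\frac{(h-c_i)^2}{a_i^2}\le R^2. \tag{12}$$

*Put $S=\operatorname{conv}\{p^1,\dots,p^M\}$ and $Z^\gamma=\operatorname{conv}(S\cup\{(\gamma,0)\})$. Then $P(Z^0)$ and $P(Z^h)$ belong to $\mathcal P$. A run of $N$ steps for $P(Z^0)$ that stays in $\Phi(S)$ is also a run for $P(Z^h)$. Its output satisfies $\Delta(\hat x)\ge h$ in $P(Z^0)$ and $\chi-\beta\ge h$ in $P(Z^h)$.*

*Proof:* For $\gamma\in\{0,h\}$ put $\omega^\gamma=\sum_{i=1}^M(\gamma-c_i)a_i^{-1}z^i$. Then $|\omega^\gamma|\le R$ and $\ell(\cdot,\omega^\gamma)=\gamma$ on $Z^\gamma$. By Lemma 1, $P(Z^\gamma)\in\mathcal P$ has optimal value $\gamma$.

Since $S\subset Z^h\subset Z^0+\mathbb R_+e$, a point of $S$ that minimizes $G_k$ on $Z^0$ also minimizes it on $Z^h$. So the run and its output are common to both problems. Hence $\beta\le0$ and $\hat x\in\Phi(Z^h)$. By (6), $L(\hat x,u^0+\omega^h)=h$. Both estimates follow. ■

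## 3. METHODS WITH PRESCRIBED CURVATURE BOUNDS

For positive numbers $r_1,\dots,r_N$ define

$$V_0=0,\qquad \sqrt{V_k}=\sqrt{r_k}+\sqrt{r_k+V_{k-1}},\qquad b_k=\sqrt{r_kV_k}. \tag{13}$$

Then $V_k=V_{k-1}+2b_k$ and $V_1=4r_1$. If all $r_k$ equal $r$, then $V_N/(rN^2)\to1$ as $N\to\infty$.

**THEOREM 1:** *Assume (4), $m\ge N+1$ and $0<r_1\le\dots\le r_N$. Put $h=R^2/V_N$. For every SUMT at least one of the following holds.*

*(a) Some linear program in $\mathcal P$ has a run with $\kappa_k>r_k$ for some $k\le N$.*

*(b) Two linear programs in $\mathcal P$ have a common run of $N$ steps, with $\Delta(\hat x)\ge h$ in the first and $\chi-\beta\ge h$ in the second.*

*Proof:* Take $M=N$. Noting that $r_k\le V_k/4$, define backwards

$$D_{N+1}=h,\qquad D_k=\frac{D_{k+1}}{1-\sqrt{r_k/V_k}},$$

and put $c_k=h-D_k$ for $k\le N+1$ and $a_k^2=D_k/b_k$ for $k\le N$. The $D_k$ decrease and the $b_k$ increase, so (7) holds with $c_{N+1}=0$. Moreover

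$$c_{k+1}-c_k=D_k\sqrt{r_k/V_k}=r_ka_k^2. \tag{14}$$

From $V_kD_{k+1}=D_k(V_k-b_k)=D_k(V_{k-1}+b_k)$ we obtain

$$\sum_{k=1}^N\frac{(h-c_k)^2}{a_k^2}=\sum_{k=1}^ND_kb_k=\sum_{k=1}^N(V_kD_{k+1}-V_{k-1}D_k)=V_Nh=R^2,$$

which is (12).

We now fix one direction in each step. Suppose that $z^1,\dots,z^{k-1}$ are fixed, and that $x^1,\dots,x^{k-1}\in\Phi(\operatorname{conv}\{p^1,\dots,p^{k-1}\})$ form a run for $P(Z^0)$ under every completion of the system. These points determine $F_k$. Apply Lemma 2 to $G_k$ with

$$K=\operatorname{conv}\{p^1,\dots,p^{k-1}\},\qquad H=\{z^1,\dots,z^{k-1}\}^\perp,$$

and with the remaining numbers $c_i,a_i$, $i\ge k$. The dimension condition holds because $m\ge N+1$. Put $x^k=\Phi(w)$.

If $\kappa_k>r_k$, any completion gives (a). Otherwise (8) and (14) force $j=1$. Then only $z^k$ has been fixed, $w\in\operatorname{conv}\{p^1,\dots,p^k\}$, and the induction continues. After $N$ steps Lemma 3 gives (b). ■

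The bound is attained by the accelerated method of multipliers. Put $g^0=u^0$ and, for $k=1,\dots,N$,

$$
\begin{aligned}
y^k&=(V_{k-1}u^{k-1}+2b_kg^{k-1})/V_k,\\
E_k(v)&=v_0+y^{kT}\underline v+\tfrac12 r_k|\underline v|^2,\qquad F_k(v)=\min_{w\ge v}E_k(w),\\
v^k&=\big(f_0(x^k),\ \max\{\underline f(x^k),-y^k/r_k\}\big),\\
u^k&=y^k+r_k\underline v^k,\qquad g^k=g^{k-1}+b_k\underline v^k.
\end{aligned}\tag{15}
$$

Here $x^k$ solves (2) and the maximum is taken componentwise. The output is $\hat x=\frac2{V_N}\sum_kb_kx^k$ and $\beta=L(x^N,u^N)$.

In dual form, this method and its rate are known [1, 5, 8]. We include the standard estimate sequence argument because we need the primal error as well.

**THEOREM 2:** *Let $u^0\ge0$ and $r_1,\dots,r_N>0$ be arbitrary. On every problem in $\mathcal P$, method (15) satisfies $\kappa_k\le r_k$, $\beta\le\chi$ and*

$$\Delta(\hat x)+(\chi-\beta)\le R^2/V_N .$$

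*Proof:* The gradient of $F_k$ has Lipschitz constant $r_k$, so $\kappa_k\le r_k$. Put $d(u)=\min_{x\in X}L(x,u)$ and $l_k(u)=v_0^k+u^T\underline v^k$. For $u\ge0$ we have $d(u)\le L(x^k,u)\le l_k(u)$.

The point $v^k$ minimizes $E_k$ on the convex set $f(X)+\mathbb R_+^{m+1}$, and $\nabla E_k(v^k)=(1,u^k)\ge0$. The optimality condition gives $d(u^k)=L(x^k,u^k)=l_k(u^k)$. In particular $\beta=d(u^N)\le\chi$.

The function $\Psi_k(u)=\sum_{i\le k}b_il_i(u)-\frac12|u-u^0|^2$ attains its maximum $\Psi_k^*$ over $\mathbb R^m$ at $g^k$. We claim that $\Psi_k^*\le\frac12V_kd(u^k)$. This holds for $k=0$, and by induction

$$
\begin{aligned}
\Psi_k^*&=\Psi_{k-1}^*+b_kl_k(g^{k-1})+\tfrac12b_k^2|\underline v^k|^2\\
&\le\tfrac12V_{k-1}l_k(u^{k-1})+b_kl_k(g^{k-1})+\tfrac12r_kV_k|\underline v^k|^2\\
&=\tfrac12V_k\big(l_k(y^k)+r_k|\underline v^k|^2\big)=\tfrac12V_kd(u^k).
\end{aligned}
$$

For $u\in U$, convexity now gives $\frac12V_NL(\hat x,u)\le\sum_k b_kl_k(u)\le\frac12V_N\beta+\frac12R^2$. ■

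*Remarks:* Under the assumptions of Theorem 1, the least worst-case error among all SUMT obeying $\kappa_k\le r_k$ is therefore exactly $R^2/V_N$. This holds for the primal error and for the error of the lower bound alike.

Consider the smoothed exact penalty $\sum y_i\big(v_i+\sqrt{v_i^2+\varepsilon}\,\big)$ of [4], with fixed and sufficiently large $y_i$. Its duality gap is $O(\varepsilon^{1/2})$ by [4, Theorem 3], and its curvature is $O(\varepsilon^{-1/2})$. The case $N=1$ shows that no generating function improves this reciprocal relation in the worst case.

If $F_1$ is a barrier, finite exactly where $\underline v<0$, then the first set $\Omega$ contains points at which $G_1$ is finite. In that case $x^1$ is a Slater point of the problem constructed, so the construction does not exploit an empty interior.

## 4. METHODS WITH A BOUND ON THE TOTAL CURVATURE

In many methods the curvature is known only after the auxiliary problem has been solved. We now allow it to be distributed over the steps in any way and bound only $\sum_k\sqrt{\kappa_k}$. This sum is a natural model for the total effort, since the iteration bounds of accelerated gradient methods grow with the square root of the Lipschitz constant of the gradient.

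**THEOREM 3:** *Assume (4), $m\ge N+2$ and $B>0$. Put*

$$h=\Big(\sqrt3-\frac32\Big)\Big(1-\frac{N+1}{m}\Big)^2\frac{R^2}{B^2}.$$

*For every SUMT, either some linear program in $\mathcal P$ has a run with $\sum_{k=1}^N\sqrt{\kappa_k}>B$, or statement (b) of Theorem 1 holds with this $h$.*

*Proof:* Take $M=m-1$ and

$$\delta=\frac{\sqrt3\,h}{m},\qquad c_i=(i-m)\delta,\qquad a_1^2=\dots=a_M^2=a^2=\frac{\delta(M-N)^2}{2B^2}.$$

Then (7) holds with $c_{M+1}=0$. Condition (12) follows from

$$\frac1{a^2}\sum_{i=1}^M(h-c_i)^2\le\frac1{a^2}\int_0^m(h+t\delta)^2\,dt=\frac{(2+\sqrt3)\,mh^2}{a^2}=R^2 .$$

We proceed as in Theorem 1, but a step may now fix several directions. If Lemma 2 returns the index $j_k$ in step $k$, then (8) gives

$$\kappa_k\ge\frac{\delta}{a^2}\,\frac{j_k(j_k-1)}2\ge\frac{B^2(j_k-1)^2}{(M-N)^2}.$$

As long as $\sum_{i\le k}\sqrt{\kappa_i}\le B$, it follows that

$$j_1+\dots+j_k\le k+M-N .$$

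For $k<N$ at least one direction is thus still free, and Lemma 2 can be applied again. For $k\le N$ the vertex $p^{M+1}$ has not been involved.

If the sum exceeds $B$ in some step, any completion gives the first alternative. Otherwise the whole run stays in $\Phi(S)$, and Lemma 3 applies. ■

*Remark:* A single step of (15) with $r_1=B^2$ is a shifted quadratic penalty step, and it guarantees the error $R^2/(4B^2)$. Since $4(\sqrt3-\frac32)>0.928$, splitting the effort into $N$ steps gains at most 7.2 per cent in the worst case as $m/N\to\infty$, whatever functions and updating rules are used.

## 5. THE ASYMPTOTIC RATE OF CONVERGENCE

The preceding lower bounds require $N<m$. We now fix $m$ and construct one problem that is difficult for the entire infinite run.

**THEOREM 4:** *Assume (4), $m\ge2$ and $r>0$, and put $M=m-1$. For every SUMT there are a problem in $\mathcal P$, with multiplier $u^*\in U$, and a run with the following property. Either $\kappa_k>r$ for some $k$, or*

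$$\Delta(x)\ge L(x,u^*)-\chi\ge\frac{R^2}{100\,rM^2}\,(900M)^{-(N-1)/M} \tag{16}$$

*for all $N\ge1$ and all $x\in\operatorname{conv}\{x^1,\dots,x^N\}$.*

*Proof:* Put $\theta=1/(30\sqrt M)$, $\gamma_0=0$ and, for $t=0,1,\dots$,

$$\rho_t=\theta^tR,\qquad\alpha_t=\frac{\rho_t}{5rM^{3/2}},\qquad h_t=Mr\alpha_t^2,\qquad\gamma_{t+1}=\gamma_t+\frac{h_t}2 .$$

Then

$$h_t=\frac{\rho_t^2}{25rM^2},\qquad\alpha_t\rho_t=5\sqrt M\,h_t,\qquad\alpha_{t+1}\rho_t=\alpha_t\rho_{t+1}=\frac{h_t}6. \tag{17}$$

We group the steps into rounds of length $M$. Round $t$ starts with a center $\omega^t$, where $\omega^0=0$. Write $[c,s]_t=(c-\omega^{tT}s,\ s)$, so that $\ell([c,s]_t,\omega)=c+s^T(\omega-\omega^t)$. Given an orthonormal system $z^{t,1},\dots,z^{t,M}$, define

$$
\begin{aligned}
C_t&=\{[\gamma_t+2\alpha_t\rho_t,\ s]_t : |s|\le\alpha_t\},\\
p^{t,i}&=[\gamma_t-(M+1-i)r\alpha_t^2,\ \alpha_tz^{t,i}]_t,\qquad i=1,\dots,M,\\
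S_t&=\operatorname{conv}(S_{t-1}\cup C_t\cup\{p^{t,1},\dots,p^{t,M}\}),\qquad S_{-1}=\emptyset,\\
Z_t&=\operatorname{conv}(S_t\cup\{(\gamma_t,0)\}),\qquad
\omega^{t+1}=\omega^t+\frac{\rho_t}{2\sqrt M}\sum_{i=1}^Mz^{t,i}.
\end{aligned}
$$

Let $W_t$ be the closed ball with center $\omega^t$ and radius $\rho_t$. These balls are nested, because $|\omega^{t+1}-\omega^t|=\rho_t/2$. We first prove that, for every choice of the systems,

$$Z_{t+1}\subset Z_t+\mathbb R_+e, \tag{18}$$

$$\ell(w,\omega)\ge\gamma_t+h_t\quad\text{for } w\in S_t,\ \omega\in W_{t+1}. \tag{19}$$

The set $Z_t$ contains $C_t$ and $(\gamma_t,0)$. Hence the convex set $Z_t+\mathbb R_+e$ contains every $[c,s]_t$ with $|s|\le\alpha_t$ and $c\ge\gamma_t+2\rho_t|s|$. Each point added in round $t+1$, including $(\gamma_{t+1},0)$, has the form $[c',s]_{t+1}$ with $|s|\le\alpha_{t+1}$ and $c'\ge\gamma_{t+1}-h_{t+1}$. It equals $[c,s]_t$ with $c\ge c'-\rho_t|s|/2$. By (17),

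$$c-\gamma_t-2\rho_t|s|\ge\Big(\frac12-\theta^2\Big)h_t-\frac5{12}h_t\ge0 .$$

This proves (18).

For (19), let $\omega\in W_{t+1}$. On $C_t$ we have $\ell\ge\gamma_t+\alpha_t\rho_t\ge\gamma_t+h_t$. At the new vertices, (17) gives

$$\ell(p^{t,i},\omega)\ge\gamma_t-h_t+\frac{\alpha_t\rho_t}{2\sqrt M}-\alpha_t\rho_{t+1}=\gamma_t+\frac43h_t .$$

On $S_{t-1}$, induction gives $\ell\ge\gamma_{t-1}+h_{t-1}\ge\gamma_t+h_t$. This proves (19). By Lemma 1, every $P(Z_t)$ belongs to $\mathcal P$.

We now construct the run. The map $(c,s)\mapsto[c,s]_t$ has the same form as $\Phi$ and preserves curvatures, so Lemma 2 can be used in these coordinates. In the $i$-th step of round $t$ we apply it with

$$K=\operatorname{conv}(S_{t-1}\cup C_t\cup\{p^{t,1},\dots,p^{t,i-1}\}),\qquad H=\{z^{t,1},\dots,z^{t,i-1}\}^\perp,$$

and with the remaining vertices $p^{t,i},\dots,p^{t,M},(\gamma_t,0)$. Their consecutive levels $c$ differ by $r\alpha_t^2$.

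If $\kappa_k\le r$, then (8) forces $j=1$. The step fixes $z^{t,i}$ and yields a point of $S_t$ that minimizes $G_k$ on $Z_t$. By (18), this point also minimizes $G_k$ on every later $Z_{t'}$. If $\kappa_k>r$ occurs for the first time in round $t$, we complete that round's system arbitrarily, and $P(Z_t)$ gives the first alternative.

Otherwise the construction continues indefinitely. Let $\gamma=\lim\gamma_t$, let $\omega^*$ be the common point of the balls $W_t$, and put

$$Z=\overline{\operatorname{conv}}\Big(\{(\gamma,0)\}\cup\bigcup_tS_t\Big).$$

This set is compact, and $S_t\subset Z\subset Z_t+\mathbb R_+e$ for all $t$ by (18). Hence the sequence constructed is a run for $P(Z)$. Since $\gamma-\gamma_t=h_t/(2-2\theta^2)\le\frac34h_t$, inequality (19) gives

$$\ell(\cdot,\omega^*)\ge\gamma+h_t/4\quad\text{on } S_t .$$

By Lemma 1, $P(Z)\in\mathcal P$ has optimal value $\gamma$ and multiplier $u^*=u^0+\omega^*$. The first $N$ iterates lie in $\Phi(S_t)$ with $t=\lfloor(N-1)/M\rfloor$. Now (6) and (17) yield (16). ■

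*Remark:* We have $L(x,u^*)-\chi\le f_0(x)-\chi+|u^*|\,|\underline f(x)_+|$. Under (16), the objective error and the constraint violation therefore cannot both converge superlinearly. The concluding section of [4] mentions superlinearly convergent updating rules for augmented Lagrangians. With a fixed curvature bound, any such rule in our scheme needs assumptions beyond convexity and the existence of a saddle point.

## 6. ARBITRARY MULTIPLIER ESTIMATES

We finally drop assumption (4). This covers the common situation in which only $|u^*|\le R$ is known.

**THEOREM 5:** *Let $u^0\ge0$ be arbitrary. Theorems 1, 3 and 4 remain true without (4) if $m$ is replaced by $m'=\lfloor m/2\rfloor$ in their hypotheses and bounds, and the lower bounds on the error are halved.*

*Proof:* For $s\in\mathbb R^{m'}$ put $Js=(s,-s)\in\mathbb R^m$, appending a zero if $m$ is odd. Redefine

$$\Phi(w)=(w_0-u^{0T}J\underline w,\ J\underline w),\qquad w\in\mathbb R^{m'+1}.$$

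For $\omega\in\mathbb R^{m'}$ with $|\omega|\le R$, the vector $u(\omega)=u^0+(\omega_+,(-\omega)_+)$, with the same convention for odd $m$, lies in $U$. It satisfies $L(\Phi(w),u(\omega))=\ell(w,\omega)$. So (6) and the last assertion of Lemma 1 hold with $u(\omega)$ in place of $u^0+\omega$.

The function $F\circ\Phi$ is again a generating function. If $(r,u)$ is admissible for $F$ at $\Phi(w)$, then $(2r,J^T(u-u^0))$ is admissible for $F\circ\Phi$ at $w$. Hence $\kappa(F\circ\Phi,w)\le2\kappa(F,\Phi(w))$.

The three constructions can now be carried out in $\mathbb R^{m'+1}$ with $2r_k$, $\sqrt2B$ and $2r$, respectively. In each case this halves the error bound. ■

## 7. CONCLUDING REMARKS

For $u^0=0$, $m\ge2N+2$ and nondecreasing curvature bounds, Theorems 2 and 5 place the least worst-case error between $R^2/(2V_N)$ and $R^2/V_N$. We have determined it exactly only under (4).

The monotonicity of the $r_k$ is needed in Theorem 1 only to secure (7). For arbitrary bounds, (13) gives $\sqrt{V_N}\ge\sum_k\sqrt{r_k}$. Theorem 3 then shows that, under (4) and for $m\ge2N+2$, method (15) is still optimal up to an absolute constant. We do not claim that the constants in Theorems 3 and 4 are sharp.

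All the lower bounds concern deterministic rules in the worst case, with an unfavourable choice of minimizer when (2) has several. They do not exclude faster convergence on regular problems, or for methods that inspect $X$ by other means. Randomized rules, and multiplier bounds in norms other than the Euclidean one, would need further arguments.

## REFERENCES

[1] M. BARRÉ, A. B. TAYLOR, F. BACH, *Principled analyses and design of first-order methods with inexact proximal operators*, Math. Programming 201 (2023), 185-230.

[2] D. P. BERTSEKAS, *Necessary and sufficient conditions for a penalty method to be exact*, Math. Programming 9 (1975), 87-99.

[3] Y. DRORI, A. TAYLOR, *On the oracle complexity of smooth strongly convex minimization*, J. Complexity 68 (2022), 101590.

[4] Ch. GROßMANN, A. A. KAPLAN, *On the rate of convergence of sequential unconstrained minimization techniques*, RAIRO Analyse numérique 17 (1983) 3, 267-292.

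[5] O. GÜLER, *New proximal point algorithms for convex minimization*, SIAM J. Optim. 2 (1992), 649-664.

[6] U. JANG, S. DAS GUPTA, E. K. RYU, *Computer-assisted design of accelerated composite optimization methods: OptISTA*, arXiv:2305.15704.

[7] F. A. LOOTSMA, *Hessian matrices of penalty functions for solving constrained-optimization problems*, Philips Res. Rept. 24 (1969), 322-330.

[8] R. D. C. MONTEIRO, B. F. SVAITER, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim. 23 (2013), 1092-1125.

[9] W. MURRAY, *Analytical expressions for the eigenvalues and eigenvectors of the Hessian matrices of barrier and penalty functions*, JOTA 7 (1971), 189-196.

[10] A. S. NEMIROVSKI, D. B. YUDIN, *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.

[11] Y. OUYANG, Y. XU, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Programming 185 (2021), 1-35.

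[12] R. T. ROCKAFELLAR, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Operations Res. 1 (1976) 2, 97-116.

[13] B. WOODWORTH, N. SREBRO, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems 29 (2016).
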